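\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\nt}{\mathit{not}\ }
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\head}{\mathit{head}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\nega}{\mathit{neg}}
\newcommand{\PP}{\mathcal{P}}

\title{Uniqueness of Reducts and Answer Sets\\ for Finite Prioritized Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the prioritized logic programs of Zhang and Foo, preferences govern the deletion of defeated rules, and different sequences of deletions may give different answer sets. Zhang's Unique Answer Set Theorem asserts that the reduct is unique if no two non-minimal rules are mutually defeasible. We give a five-rule counterexample and, for finite ground programs, replace the theorem by two results. The first is a sufficient condition on the rule graph for a unique reduct. The second uses the whole preference order, permits mutually defeasible rules, and guarantees at most one answer set without computing any reduct. For ranked preferences it yields a necessary and sufficient condition, testable in polynomial time, for all programs that map onto a given ordered graph to have exactly one answer set. For a single program, we prove that both uniqueness problems are $\Pi^p_3$-complete.
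\end{abstract}

\section{Introduction}

Preferences among rules are added to a logic program in order to settle conflicts between its defaults, and many semantics have been designed for this purpose \cite{dstw}. That of Zhang and Foo \cite{zf} repeatedly deletes defeated rules of low priority until a \emph{reduct} remains. It has been applied to reasoning about action \cite{zact} and to updates \cite{zupd}. Since the deletions are nondeterministic, one would like to tell from the text of a program that the outcome is unique.

The closest earlier result is Zhang's Unique Answer Set Theorem \cite[Theorem 4]{z}. Call a rule \emph{soft} if some rule is preferred to it. The theorem asserts that the reduct is unique if no two soft rules are mutually defeasible, and that the answer set is unique if there is a unique reduct and it is locally stratified. The first assertion is false (Example~\ref{ex:counter}), and the second can be used only after the reduct has been found. We know of no later correction. For finite normal programs without preferences, the absence of odd cycles guarantees an answer set \cite{fages,py}, and the absence of even cycles guarantees at most one \cite{yy,lz}. More generally, there are at most $2^k$ answer sets if $k$ atoms meet all cycles of even parity \cite{tb,tbsf}. These results do not detect that preferences settle an even cycle.

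We prove the following for finite ground programs. First, we replace mutual defeasibility by \emph{opposition} on an even cycle. The reduct is unique if no two soft rules are opposed and no soft rule lies between an even cycle and an odd one (Theorem~\ref{th:reduct}).

Our main result, Theorem~\ref{th:main}, allows opposed rules and applies to every partial order. Suppose that no even cycle leads to an odd one, and that the even cycles of each component can be broken at soft rules with a common lower bound. We show that two answer sets can then arise only from a \emph{race}, in which two rules, neither preferred to the other, influence opposite sides of a conflict.

Finally, we determine how far such conditions can go. For ranked orders, which include total orders, we characterize the ordered graphs all of whose instances have exactly one answer set (Theorem~\ref{th:frame}). The characterization can be tested in polynomial time. For a single program, on the other hand, uniqueness is $\Pi^p_3$-complete, even under Zhang's hypothesis (Theorem~\ref{th:complexity}).

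Section 2 recalls the semantics, and Section 3 develops the tools for the proofs. Sections 4 and 5 prove the two uniqueness theorems. Section 6 gives the converses and the complexity result, and Section 7 closes with some remarks.

\section{Prioritized Logic Programs}

We use the answer set semantics of Gelfond and Lifschitz \cite{gl}. \emph{All programs are finite and ground}, and rules with different names count as different. For a rule
\[ r:\quad L_0\leftarrow L_1,\dots,L_m,\nt L_{m+1},\dots,\nt L_n \]
we write $\head(r)=L_0$, $\pos(r)=\{L_1,\dots,L_m\}$ and $\nega(r)=\{L_{m+1},\dots,L_n\}$. A set $S$ of literals \emph{defeats} $r$ if it meets $\nega(r)$, and it defeats a set of rules if it defeats each of them. We count only consistent answer sets. An inconsistent one occurs only when the rules without \emph{not} are contradictory by themselves, and we leave that degenerate case aside.

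A \emph{prioritized logic program} (PLP) is a pair $\PP=(\Pi,<)$, where $<$ is a strict partial order on the rules of $\Pi$. If $r<r'$, then $r$ is preferred to $r'$, and we say that $r'$ is \emph{above} $r$. A rule is \emph{soft} if it is above some rule. The soft rules are those outside the first block of a $<$-partition in \cite{z}.

\begin{definition}
Let $Q\subseteq\Pi$. A set $R\subseteq Q$ is \emph{removable} from $Q$ if it is nonempty, $Q-R$ has an answer set, and every answer set of $Q-R$ defeats $R$. A rule $r$ is \emph{unblocked} in $Q$ if no set of rules above $r$ is removable from $Q$.
\end{definition}

A rule above an unblocked rule is again unblocked.

\begin{definition}[\cite{zf,z}]\label{def:reduct}
A \emph{step} leads from $Q$ to $Q-R$ if $R$ is removable from $Q$ and
\begin{enumerate}
\item[(a)] all rules of $R$ are above one rule of $Q$, and
\item[(b)] all rules of $R$ are unblocked in $Q$.
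\end{enumerate}
A \emph{reduct chain} is a sequence of steps $\Pi=\Pi_0,\Pi_1,\dots,\Pi_n$ that cannot be continued. Its last member is a \emph{reduct} of $\PP$. The \emph{answer sets} of $\PP$ are those of its reducts.
\end{definition}

One could also read the definition in \cite{z} as requiring a maximal such $R$ at each step. That reading has fewer chains, so Theorems~\ref{th:reduct} and~\ref{th:main} hold for it too, as does Example~\ref{ex:counter}. Part 1 of the next proposition is essentially \cite[Proposition 1]{z}.

\begin{proposition}\label{pr:basic}
Let $Q$ occur in a reduct chain.
\begin{enumerate}
\item If $R$ is removable from $Q$, the answer sets of $Q-R$ are the answer sets of $Q$ that defeat $R$. Hence $\Pi-Q$ is empty or removable from $\Pi$.
\item $Q$ is a reduct iff every rule of $\Pi$ is unblocked in $Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $S$ defeats $R$, then $Q$ and $Q-R$ have the same Gelfond--Lifschitz transformation with respect to $S$. This gives part 1. If every rule is unblocked, no removable set satisfies (a). Otherwise choose a maximal rule $r$ with a removable set $R$ above it. Then (b) holds by maximality. A minimal rule equal to or below $r$ is never deleted, and it witnesses (a).
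\end{proof}

In particular, $\PP$ has an answer set iff $\Pi$ does. If $\Pi$ has none, then $\Pi$ is the only reduct.

We eliminate classical negation and constraints in the usual way. Regard each literal as an atom. Whenever two rules have heads $L$ and $\neg L$, and neither has the other's head under \emph{not}, add the constraint $\leftarrow L,\neg L$, incomparable with all rules. Then replace each constraint $\leftarrow\mathit{Body}$ by $f\leftarrow\mathit{Body},\nt f$, with its own new atom $f$. This preserves answer sets and defeat, whichever original rules have been deleted, and so it preserves reduct chains. From now on programs are \emph{normal}. For an extended program, our conditions refer to this translation.

\section{Rule Graphs and Justifications}

\begin{definition}
The \emph{rule graph} of a program has a \emph{positive} arc $q\to r$ if $\head(q)\in\pos(r)$, and a \emph{negative} arc $q\to r$ if $\head(q)\in\nega(r)$. A walk, possibly empty, is \emph{even} or \emph{odd} according to its number of negative arcs. We say that $q$ \emph{reaches} $r$ if some walk leads from $q$ to $r$.

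Cycles repeat no vertex. A \emph{defeat cycle} is a cycle with at least one negative arc, and the terms \emph{even cycle} and \emph{odd cycle} always mean defeat cycles. The \emph{entries} of a cycle are the rules that it enters by a negative arc. An even cycle has two \emph{sides}: two of its rules are on the same side iff the segment between them is even.
\end{definition}

A cycle reaches, or is reached by, a rule if one of its members does or is. A set of rules is \emph{closed} if it contains all predecessors of its members. It is \emph{signed} if it splits into two sides so that, within the set, positive arcs stay on a side and negative arcs change sides. \emph{Component} means strongly connected component. A \emph{source component} of a set $O$ is a component of the graph induced on $O$ that receives no arc from the rest of $O$. The arcs of a closed walk split into cycles. Hence an odd closed walk contains an odd cycle, and a component without odd cycles is signed.

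We record why a rule fires or fails by choosing some of its incoming arcs. This is a version, for rules, of the justification graphs of \cite{dd,pse,mbd}.

\begin{definition}
A \emph{justification} $D$ for a program $Q$ labels each rule of a set $\dom D\subseteq Q$ \emph{true} or \emph{false}. It gives each $r\in\dom D$ a \emph{reason}, which is a set of arcs into $r$ of one of the following kinds.
\begin{enumerate}
\item[(J1)] For true $r$: one positive arc from a true rule with head $p$, for each $p\in\pos(r)$, together with all negative arcs into $r$. The latter must all come from false rules.
\item[(J2)] For false $r$: one negative arc from a true rule.
\item[(J3)] For false $r$: for one $p\in\pos(r)$, the positive arcs from all rules of $Q$ with head $p$. These rules, if any, must all be false.
\end{enumerate}
The arcs in the reasons are the \emph{arcs of $D$}, and they must form no cycle of true rules. $D$ is \emph{total} if $\dom D=Q$, and \emph{plain} if it has no defeat cycle.
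\end{definition}

Positive arcs of $D$ join equal labels and negative arcs join different labels. So every defeat cycle of $D$ is even, and its sides are its true rules and its false rules. An \emph{extension} of $D$ keeps all labels and reasons of $D$. Each new cycle of an extension therefore avoids $\dom D$.

An answer set $S$ also labels rules: a rule is true iff $S$ satisfies its body. Two labellings \emph{agree} if they coincide where both are defined.

\begin{proposition}
$S$ is an answer set of $Q$ iff it is the set of heads of the true rules of a total justification for $Q$. That justification agrees with $S$.
\end{proposition}

\begin{proof}
Given an answer set, use its labels, and choose the positive arcs in (J1) according to the order of derivation in $Q^S$. Conversely, given a total justification and its set $S$, the reasons show that $S$ satisfies exactly the bodies of the true rules. So $S$ is closed under $Q^S$. Since the true rules carry no cycle, all their heads are derivable in $Q^S$.
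\end{proof}

We use three operations on justifications.
\begin{itemize}
\item \emph{Restriction.} If $U$ is closed in $Q$, a justification for $Q$ restricts to one for $U$, and a justification for $U$ is also one for $Q$.
\item \emph{Deletion.} If no rule of $R$ is true in $D$, then dropping $R$ and its arcs gives a justification $D-R$ for $Q-R$.
\item \emph{Restoration.} Suppose each rule of $R$ has a negative predecessor that is true in a justification for $Q-R$. Add $R$ with reasons (J2), and complete the reasons (J1) and (J3) by the required arcs from $R$. This gives a justification for $Q$, and every cycle created has an entry in $R$.
\end{itemize}

The first lemma refines the known fact that two answer sets differ along a cycle of even parity; see \cite[Lemma 7]{tb}. Its proof plays two justifications against each other, in the spirit of their interpretation as strategies in \cite{mbd}.

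\begin{lemma}\label{le:cross}
If two justifications $D,D'$ for $Q$ disagree, then they have a common even cycle, at every rule of which they disagree. In particular, a plain justification agrees with every answer set.
\end{lemma}

\begin{proof}
Let $r$ be true in $D$ and false in $D'$. If its reason in $D'$ is (J2), that arc also belongs to $D$, and its source is false in $D$ and true in $D'$. If the reason is (J3) for $p$, the arc that $D$ chooses for $p$ also belongs to $D'$, and its source is true in $D$ and false in $D'$. By symmetry, every rule of disagreement receives a common arc from a rule of disagreement. Following these arcs backwards gives a cycle. If all its arcs were positive, its rules would all be true in $D$ or all be true in $D'$. So it is a defeat cycle of $D$.
\end{proof}

Call $D$ \emph{saturated} if every proper extension has a new defeat cycle. By finiteness, every justification has a saturated extension with no new defeat cycle, which we call a \emph{saturation} of it. The next lemma is the tie-breaking argument of Papadimitriou and Yannakakis \cite{py} in our notation.

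\begin{lemma}\label{le:tie}
Let $D$ be a justification for $Q$, and let $O=Q-\dom D$.
\begin{enumerate}
\item Suppose $D$ is saturated, and $E\subseteq O$ is signed and contains all predecessors in $O$ of its members. Then $D$ extends to $\dom D\cup E$ with either chosen side of $E$ true and the other false.
\item If $O$ contains no odd cycle, then $D$ has a total extension.
\item Suppose $U$ is closed in $Q$, $Q-U$ contains no odd cycle, and $R$ is removable from $Q$. Then every answer set of $U-R$ defeats $R\cap U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) No $r\in O$ has a true negative predecessor, since it could then be added by (J2). Since $r$ cannot be added by (J1) either, it has a negative predecessor in $O$, or some $p\in\pos(r)$ is the head of no true rule.

List the rules of $O$ greedily, listing $r$ when each atom of $\pos(r)$ is the head of a true rule or of a listed rule. Any rules left over could be added together by (J3), using positive arcs only. So all of $O$ is listed.

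Let $E_1$ be the chosen side and $E_0$ the other. The negative predecessors of $r\in E_1$ are false or in $E_0$. Each atom of $\pos(r)$ is the head of a true rule or of an earlier rule of the list, which lies in $E_1$. This gives reasons (J1) without a cycle of true rules. A rule $r\in E_0$ has a negative predecessor in $E_1$, or an atom $p\in\pos(r)$ all of whose rules are false or in $E_0$. This gives (J2) or (J3).

(2) Saturate, apply part 1 to a source component of the remaining rules, and repeat.

(3) By part 2, a total justification for $U-R$ extends to one for $Q-R$. There each rule of $R\cap U$ has a true negative predecessor, and this predecessor lies in $U$.
\end{proof}

The next two lemmas pass from justifications to removable sets and back.

\begin{lemma}\label{le:cert}
Let $Q$ have no odd cycle, and let $D$ be a justification for $Q$ that is not plain. If every defeat cycle of $D$ has a false entry in a set $F$, then some subset of $F$ is removable from $Q$.
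\end{lemma}

\begin{proof}
Let $R$ consist of these false entries. They have reasons (J2), and $D-R$ is plain. By Lemma~\ref{le:tie}(2), $Q-R$ has an answer set. By Lemma~\ref{le:cross}, each of its answer sets agrees with $D-R$ and so defeats $R$.
\end{proof}

\begin{lemma}\label{le:step}
Let $D$ be a justification for $U$ such that $U-\dom D$ is signed. Suppose $R\subseteq U$ contains no true rule of $D$, and every answer set of $U-R$ defeats $R$. Then $D$ has an extension $D^+$ such that
\begin{enumerate}
\item every rule of $R-\dom D$ has a reason (J2) in $D^+$;
\item every new defeat cycle has an entry in $R-\dom D$;
\item every rule of $U-\dom D^+$ is true in one total justification for $U-R$ and false in another.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D^*$ be a saturation of $D-R$ for $U-R$, and let $O=U-R-\dom D^*$, with the sides inherited from $U-\dom D$. Lemma~\ref{le:tie}(1) gives two total extensions of $D^*$ with opposite labels on $O$. Both answer sets defeat $R$.

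Let $r\in R-\dom D$. Its negative predecessors in $O$ lie on one side, so they are all false in one of the two extensions. Hence $r$ has a negative predecessor that is true in $D^*$. Put back $R\cap\dom D$ with its old reasons, and restore $R-\dom D$. The result has the three properties.
\end{proof}

The last lemma says that a set meeting all even cycles at entries always permits a removal, until nothing is left undecided. Its proof follows the pattern of the determinacy proof for B\"uchi games.

\begin{lemma}\label{le:total}
Let $Q$ have no odd cycle, and let no subset of $F$ be removable from $Q$. If $D$ is a plain saturated justification for $Q$, then every source component of $Q-\dom D$ contains an even cycle with no entry in $F$. Consequently, if $U$ is closed in $Q$ and every even cycle in $U$ has an entry in $F$, then $U$ has a total plain justification.
\end{lemma}

\begin{proof}
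Let $E$ be a source component with sides $E_0,E_1$, and suppose every even cycle in $E$ has an entry in $F$. By Lemma~\ref{le:tie}(1), extend $D$ to $D'$ with $E_1$ true and $E_0$ false. Let $R$ consist of the rules of $F\cap E_0$ that have a negative predecessor in $E$. Let $D^*$ be a saturation of $D$ for $Q-R$. It is plain, so it agrees with $D'-R$. Put $E'=E-R-\dom D^*$.

Suppose $E'$ is empty. Then $R\neq\emptyset$, because $D$ is saturated for $Q$. The program $Q-R$ has answer sets, and they all agree with $D^*$. So they make $E_1$ true and defeat $R$. Thus $R$ is removable, a contradiction.

So $E'$ is nonempty. By Lemma~\ref{le:tie}(1), extend $D^*$ to $E'$ the other way round, with $E'\cap E_0$ true and $E'\cap E_1$ false. The new reasons use no rule of $E\cap\dom D^*$, since an arc of a justification within $E$ changes label exactly when it changes side. Nor do they require arcs from $R\subseteq E_0$ when $R$ is put back. Indeed, within $E$, both the negative predecessors of $E_0$ and the positive predecessors of $E_1$ lie in $E_1$.

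These reasons therefore extend $D$ to a justification for $Q$ with domain $\dom D\cup E'$. It is not plain, because $D$ is saturated. Each of its defeat cycles lies in $E'$ and has an entry in $F$. This entry is not in $R$, so it lies in $E_1$ and is false. Lemma~\ref{le:cert} now gives a contradiction.

For the last assertion, let $D$ be a saturation of the empty justification. If $U-\dom D$ were nonempty, it would contain a source component of $Q-\dom D$.
\end{proof}

\section{Opposed Rules and Unique Reduct}

In terms of the rule graph, two rules are \emph{mutually defeasible} \cite{z} if from each there is a walk to the other whose last arc is its only negative arc. This overlooks longer conflicts.

\begin{example}\label{ex:counter}
Consider the PLP
\begin{quote}
$N_0: t\leftarrow$,\quad $N_1: a\leftarrow\nt b$,\quad $N_2: b\leftarrow\nt c$,\\
$N_3: c\leftarrow\nt d$,\quad $N_4: d\leftarrow\nt a$,\quad $N_0<N_i$ for $i=1,2,3,4$.
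\end{quote}
No two rules are mutually defeasible. Yet deleting $\{N_1,N_3\}$ is a step, and so is deleting $\{N_2,N_4\}$. They give two reducts, with answer sets $\{t,b,d\}$ and $\{t,a,c\}$. This refutes the first assertion of \cite[Theorem 4]{z}.
\end{example}

\begin{definition}
Two soft rules are \emph{opposed} if they are entries on different sides of one even cycle.
\end{definition}

\begin{theorem}[Unique Reduct Theorem]\label{th:reduct}
A finite ground PLP has a unique reduct if
\begin{enumerate}
\item[(R1)] no soft rule that reaches an odd cycle has a negative predecessor that is reached by an even cycle, and
\item[(R2)] no two soft rules are opposed.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q$ occur in a chain, and let $R_1,R_2$ be sets of soft rules removable from $Q$. We first show that $R=R_1\cup R_2$ is removable from $Q$.

In the graph of $Q$, let $\Lambda$ consist of the rules reached by no even cycle. Let $B$ consist of $\Lambda$ and the rules that reach an odd cycle. Both sets are closed, and $Q-B$ contains no odd cycle. Starting from $U=B$, we add one component at a time, keeping $U$ closed, and prove:
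\begin{quote}
$(*)$ $U-R$ has an answer set, and each of its answer sets defeats $R\cap U$.
\end{quote}

Take a total justification $D$ for $Q$. Its restriction $D_\Lambda$ to $\Lambda$ is plain, so it agrees with all answer sets of $Q$. Each $r\in R\cap B$ is defeated by one of these answer sets. All negative predecessors of $r$ lie in $\Lambda$, by closedness or by (R1). So one of them is true in $D_\Lambda$, and $r$ is false in $D$. Restriction and deletion now give a total justification for $B-R$. Every answer set of $B-R$ agrees with the plain justification $D_\Lambda-R$, and so defeats $R\cap B$. This proves $(*)$ for $B$.

Now let $U=U'\cup K$, where $K$ is the added component and $(*)$ holds for $U'$. By Lemma~\ref{le:tie}(2), $U-R$ has a total justification. Let $J$ be any such. By $(*)$ for $U'$, we can restrict $J$ to $U'-R$ and restore $R\cap U'$. This gives a justification for $U$ with domain $U'$. Since $K$ is signed, Lemma~\ref{le:tie}(3) lets us apply Lemma~\ref{le:step} to it and $R_i\cap U$, for $i=1,2$. In the resulting extension $D_i$, every rule of $R_i\cap K$ has a reason (J2), and every defeat cycle in $K$ has an entry in $R_i$.

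Suppose $D_1$ and $D_2$ disagree. The cycle given by Lemma~\ref{le:cross} lies in $K$. It has an entry in $R_1$, which is false in $D_1$. It also has an entry in $R_2$, which is false in $D_2$ and hence true in $D_1$. These entries are opposed, contrary to (R2).

So $D_1$ and $D_2$ agree, and no rule of $R$ is true in either. The justification $D_i-R$ has no defeat cycle in $K$ and agrees with $J$ on $U'$. By Lemma~\ref{le:cross} it agrees with $J$ everywhere. Hence the answer set of $J$ defeats $R_i\cap K$ for $i=1,2$. This proves $(*)$, and the case $U=Q$ says that $R$ is removable.

Finally, let $Q$ be a reduct and $\Pi_0,\dots,\Pi_n$ any chain. We show $Q\subseteq\Pi_i$ by induction. If $Q\subseteq\Pi_{i-1}$, then $\Pi_{i-1}-Q$ is empty or removable from $\Pi_{i-1}$, by Proposition~\ref{pr:basic}. So its union with $R'=\Pi_{i-1}-\Pi_i$ is removable from $\Pi_{i-1}$. Thus $R'\cap Q$ is empty or removable from $Q$. Since $R'$ lies above one rule, Proposition~\ref{pr:basic}(2) shows that $R'\cap Q$ is empty. Hence $Q\subseteq\Pi_n$, and equality follows by symmetry.
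\end{proof}

\section{Races and Unique Answer Set}

Theorem~\ref{th:reduct} uses the order only to tell which rules are soft. One might hope that opposed rules are harmless whenever they are comparable. This fails even for a total order.

\begin{example}\label{ex:total}
Consider the PLP
\begin{quote}
$N_1: u\leftarrow\nt v$,\quad $N_2: v\leftarrow\nt u$,\\
$N_3: p\leftarrow u,\nt q$,\quad $N_4: q\leftarrow u,\nt p$,\quad $N_1<N_2<N_3<N_4$.
\end{quote}
No subset of $\{N_3,N_4\}$ is removable, because the answer set $\{v\}$ survives its deletion. Hence deleting $\{N_2,N_3\}$ and deleting $\{N_2,N_4\}$ are both steps. They give the answer sets $\{u,q\}$ and $\{u,p\}$.
\end{example}

Thus an unsettled conflict can suspend the preferences in a conflict that depends on it. The following definition takes this into account.

\begin{definition}\label{def:race}
A soft rule $x$ is \emph{active} if
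\begin{enumerate}
\item[(i)] it is an entry of an even cycle that has no entry above $x$ on the side of $x$, and
\item[(ii)] it is reached by an even cycle that has no entry above $x$.
\end{enumerate}
A \emph{race} is a tuple $(a,b,x,y)$ of active rules such that
\begin{enumerate}
\item $a$ and $b$ are opposed;
\item there are even walks from $x$ to $a$ and from $y$ to $b$;
\item neither $x<y$ nor $y<x$;
\item neither of $x,y$ is above $a$ or above $b$.
\end{enumerate}
\end{definition}

The cases $x=a$, $y=b$ and $x=y$ are allowed. In Example~\ref{ex:total}, $(N_3,N_4,N_2,N_2)$ is a race.

\begin{theorem}[Unique Answer Set Theorem]\label{th:main}
Let $\PP=(\Pi,<)$ be a finite ground PLP such that
\begin{enumerate}
\item[(U1)] no even cycle reaches an odd cycle;
\item[(U2)] for each component $K$ there is a rule $m\in\Pi$ such that every even cycle in $K$ has an entry above $m$;
\item[(U3)] there is no race.
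\end{enumerate}
Then $\PP$ has a unique reduct and at most one answer set. It has exactly one if $\Pi$ has an answer set, in particular if there is no odd cycle.
\end{theorem}

\begin{proof}
The last sentence follows from the rest by Proposition~\ref{pr:basic} and Lemma~\ref{le:tie}(2). We may assume that $\Pi$ has an answer set.

\medskip\noindent\emph{Part 1: removing odd cycles.}
Let $\Lambda$ be the closed set of rules reached by no even cycle. By (U1) it contains all odd cycles. It has a total justification $D_\Lambda$, which is plain. Form $\Lambda^*$ by giving each true rule of $\Lambda$ the empty body, and each false rule a body consisting of a new atom that is the head of no rule. Keep names and order. For $Q\subseteq\Pi$ put $Q^*=(Q-\Lambda)\cup\Lambda^*$. Then $\PP^*=(\Pi^*,<)$ has no odd cycle. Its graph is a subgraph of that of $\PP$, so it inherits (U2) and (U3).

If $Q$ contains all true rules of $D_\Lambda$, then $Q$ and $Q^*$ have the same answer sets. Indeed, $Q\cap\Lambda$ and $\Lambda^*$ have total justifications, all of which agree with $D_\Lambda$, and the reasons outside $\Lambda$ depend only on heads and labels. No true rule of $D_\Lambda$ is deleted in a chain, since all answer sets of $\Pi$ agree with $D_\Lambda$.

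Let $Q$ occur in a chain. If $R$ is removable from $Q$, it follows that $R-\Lambda$ is empty or removable from $Q^*$. Conversely, a set removable from $Q^*$ avoids $\Lambda^*$ and is removable from $Q$. So a chain of $\PP$ becomes a chain of $\PP^*$ once repetitions are omitted. Moreover, a reduct $Q$ has lost from $\Lambda$ exactly the soft rules with a negative predecessor true in $D_\Lambda$, since such a rule would be removable on its own. Thus $Q^*$ determines $Q$. It suffices to treat $\PP^*$, and we now assume that $\Pi$ has no odd cycle.

\medskip\noindent\emph{Part 2: each reduct has one answer set.}
Let $Q$ be a reduct and $D$ a plain saturated justification for $Q$. A source component of $Q-\dom D$ would lie in a component of $\Pi$. Take $m$ from (U2). Since $m$ is unblocked in $Q$, Lemma~\ref{le:total}, applied to the set of rules above $m$, gives a contradiction. So $D$ is total, and $Q$ has a single answer set $S$.

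If $S$ defeated a soft rule $r\in Q$, then $D-\{r\}$ would be total and plain, and $\{r\}$ would be removable. Hence $Q$ is $\Pi$ minus the soft rules defeated by $S$. It remains to show that all reducts have the same answer set.

\medskip\noindent\emph{Part 3: a first disagreement.}
Suppose the chains $\Pi_0,\dots,\Pi_n$ and $\Pi'_0,\dots,\Pi'_{n'}$ end with answer sets $S\neq S'$. Choose a rule $k$ that $S$ and $S'$ label differently, such that every differently labelled rule reaching $k$ lies in the component of $k$. Let $U$ consist of the rules that reach $k$. Let $B$ consist of those with both an even and an odd walk to $k$. Both sets are closed, and $U-B$ is signed by the parity of the walks to $k$. As there is no odd cycle, $B$ avoids the component of $k$. So $B$ has a total justification that agrees with both $S$ and $S'$. Let $D_0$ be a saturation of it for $U$. By Lemma~\ref{le:cross}, $D_0$ also agrees with both.

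For $i\geq1$, obtain $D_i$ from $D_{i-1}$ by Lemma~\ref{le:step}, with $R=U-\Pi_i$. We check inductively that this is possible and that $D_i$ agrees with $S$. Since $S$ defeats $R$, no rule of $R$ is true in $D_{i-1}$. The hypothesis on answer sets holds by Lemma~\ref{le:tie}(3). Every defeat cycle of $D_i-R$ belongs to $D_{i-1}$, and $S$ is an answer set of $\Pi_i$. So $D_i-R$ agrees with $S$ by Lemma~\ref{le:cross}, and hence so does $D_i$. By Lemmas~\ref{le:tie} and~\ref{le:step}:
\begin{enumerate}
\item[(D1)] All rules of $U-\Pi_i$ are false in $D_i$.
\item[(D2)] All defeat cycles of $D_0$ lie in $B$. Each defeat cycle of $D_{i+1}$ that is not in $D_i$ has an entry in $\Pi_i-\Pi_{i+1}$.
\item[(D3)] Each rule of $U-\dom D_i$ is labelled differently by two answer sets of $\Pi_i$.
\end{enumerate}
By (D3) and Part 2, $\dom D_n=U$. Construct $D'_0=D_0,D'_1,\dots,D'_{n'}$ from the second chain in the same way.

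Since $D_n$ and $D'_{n'}$ disagree at $k$, we can choose $s,t$ with $s+t$ least such that $D_s$ and $D'_t$ disagree. Then $s,t\geq1$. Lemma~\ref{le:cross} gives a common even cycle $W$ on which they disagree. By minimality, $W$ avoids $\dom D_{s-1}$ and $\dom D'_{t-1}$. By the choice of $k$, it lies in the component of $k$. Each of the next two claims also holds with the chains interchanged.

\medskip\noindent\textbf{Claim 1.}
\emph{Every defeat cycle $C$ of $D_s$ outside $B$ has an entry that is false in $D_s$, active, and unblocked in some $\Pi_i$ with $i<s$.}

\smallskip
For some $i<s$, the cycle lies in $\dom D_{i+1}-\dom D_i$. By (D2) it has an entry in $\Pi_i-\Pi_{i+1}$. This entry is false, soft, and unblocked in $\Pi_i$. Let $x$ be maximal among the false entries of $C$ equal to or above it. Then $x$ is soft, is unblocked in $\Pi_i$, and satisfies (i) of Definition~\ref{def:race}.

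By (D1), $x\in\Pi_i$. Suppose (ii) fails. Apply Lemma~\ref{le:total} in $\Pi_i$, with $F$ the set of rules above $x$. The rules that reach $x$ in $\Pi_i$ then have a total plain justification. So all answer sets of $\Pi_i$ label $x$ alike, contrary to (D3). This proves Claim 1.

\medskip\noindent\textbf{Claim 2.}
\emph{Let $y$ be unblocked in some $\Pi'_j$ with $j<t$, and let every even cycle in $B$ have an entry above $y$. Then some defeat cycle of $D_s$ outside $B$ reaches $W$ along arcs of $D_s$ and has no false entry above $y$.}

\smallskip
By Lemma~\ref{le:total}, $B\cap\Pi'_j$ has a total plain justification. It agrees with $S'$, and hence with $D'_j$. Delete $U-\Pi'_j$ from $D'_j$, and replace the reasons on $B\cap\Pi'_j$ by these plain ones. By (D2), the result is a plain justification $J$ for $\Pi'_j$.

Let $Z$ consist of the rules outside $\dom D'_j$ that reach $W$ along arcs of $D_s$. Then $W\subseteq Z\subseteq\Pi'_j$, by (D1). Each arc of $D_s$ into $Z$ comes from $Z$ or from $\dom D'_j$. Since $j<t$, the justifications $D_s$ and $D'_j$ agree. We may therefore extend $J$ to $Z$ by the labels and reasons of $D_s$, omitting arcs from deleted rules, which are false. The defeat cycles of this extension are those of $D_s$ within $Z$, and $W$ is one of them. If each had a false entry above $y$, Lemma~\ref{le:cert} would give a set above $y$ that is removable from $\Pi'_j$. This proves Claim 2.

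\medskip\noindent\emph{Part 4: descent.}
Apply Claim 1 to $W$ for both chains. We obtain active entries $a$ and $b$, with $a$ false in $D_s$ and $b$ false in $D'_t$. Then $b$ is true in $D_s$, so $a$ and $b$ are opposed. As $(a,b,a,b)$ is not a race, they are comparable. By symmetry, assume $b<a$.

Let $C$ be an even cycle in $B$. By (U2) it has a soft entry, and hence a soft entry $z$ that is maximal among its entries. This $z$ is active. It has walks of both parities to $k$, and therefore even walks to both $a$ and $b$. As $(a,b,z,z)$ is not a race, $z$ is above $a$ or $b$. Thus every even cycle in $B$ has an entry above $b$.

We now construct active rules $b=z_0>z_1>z_2>\cdots$ with the following properties. For even $h$, the rule $z_h$ has an even walk to $b$ and is unblocked in some $\Pi'_j$ with $j<t$. For odd $h$, it has an even walk to $a$ and is unblocked in some $\Pi_i$ with $i<s$.

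Let $z_h$ be given, with $h$ even. Since $z_h\leq b$, Claim 2 applies with $y=z_h$. Apply Claim 1 to the resulting cycle, and call the entry obtained $z_{h+1}$. It is active, is unblocked in some $\Pi_i$ with $i<s$, and is not above $z_h$. It reaches $a$ along arcs of $D_s$, and this walk is even because both ends are false. Since $z_h\leq b<a$, neither $z_h$ nor $z_{h+1}$ is above $a$ or $b$. As $(a,b,z_{h+1},z_h)$ is not a race, $z_{h+1}<z_h$. For odd $h$, use the interchanged claims and the tuple $(a,b,z_h,z_{h+1})$.

An infinite descending sequence is impossible in a finite program. Hence $S=S'$.
\end{proof}

Every finite locally stratified program satisfies the hypotheses, since it has no even cycle. Conflicts between soft rules are covered as well.

\begin{example}
The following variant of the penguin program is discussed in \cite{z}:
\begin{quote}
$N_1: \mathit{Fly}\leftarrow \mathit{Bird},\nt\neg \mathit{Fly}$,\quad
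$N_2: \neg \mathit{Fly}\leftarrow \mathit{Penguin},\nt \mathit{Fly}$,\\
$N_3: \mathit{Bird}\leftarrow$,\quad $N_4: \mathit{Penguin}\leftarrow$,\quad $N_3<N_2<N_1$.
\end{quote}
The soft rules $N_1$ and $N_2$ are mutually defeasible and opposed, so both Zhang's hypothesis and (R2) fail. But $N_2$ is not active, since the only even cycle has the entry $N_1$ above it. There is no race, and Theorem~\ref{th:main} gives a unique answer set.
\end{example}

If races are present, we still obtain a bound of the kind proved in \cite{tb,tbsf}, in which only the cycles carrying opposed rules count.

\begin{corollary}
Let $\PP$ satisfy (U1) and (U2). Let $A$ be a set of atoms such that every even cycle with soft entries on both sides has a rule with head in $A$. Then $\PP$ has at most $2^{|A|}$ answer sets.
\end{corollary}

\begin{proof}
Parts 1 and 2 above do not depend on (U3). So we may assume that there is no odd cycle and that each reduct has a total plain justification. Restoring the deleted rules gives a total justification for $\Pi$ in which every defeat cycle has a false soft entry. For two different answer sets, the cycle of Lemma~\ref{le:cross} therefore has soft entries on both sides. Each arc $q\to r$ of this cycle belongs to a reason (J1) in one justification, and to a reason (J2) or (J3) in the other. So $\head(q)$ lies in exactly one of the two answer sets. Hence they differ on $A$.
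\end{proof}

\section{Optimality and Complexity}

A condition on a program with variables should hold up under every grounding. Following the idea of structural totality in \cite{py}, we therefore ask which graphs guarantee uniqueness for all programs that map to them.

\begin{definition}
A \emph{frame} is a finite graph with positive and negative arcs and a strict partial order on its vertices. An \emph{instance} of it is a finite ground normal PLP with a map $\varphi$ from its rules onto the vertices, such that arcs go to arcs of the same sign, and $r<r'$ iff $\varphi(r)<\varphi(r')$. A frame is \emph{ranked} if there is an integer-valued function $\rho$ such that $u<v$ iff $\rho(u)<\rho(v)$.
\end{definition}

For example, take the rules of a function-free normal PLP as vertices, and draw arcs by matching predicate symbols. Each grounding over a finite nonempty domain is an instance of this frame.

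The notions of Section 5 apply to frames. In a frame without odd cycles, a \emph{weak race} is defined like a race, except that condition 1 becomes: $a$ and $b$ lie on different sides of one component.

In the constructions below, to \emph{copy} a walk is to create one rule with a new head for each position. Its body is the head of the previous position, under \emph{not} iff the arc is negative. Closed walks are copied cyclically. Other walks start at a rule already constructed.

\begin{theorem}\label{th:frame}
Consider the following condition on a frame: it has no odd cycle, satisfies (U2), and has no weak race.
\begin{enumerate}
\item The condition can be tested in polynomial time.
\item If it holds, every instance has exactly one answer set.
\item If the frame is ranked and every instance has exactly one answer set, it holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Walks of a given parity are found by reachability on pairs of a vertex and a parity. This detects odd cycles and determines the sides. If there is no odd cycle, we can test whether a negative arc lies on an even cycle with no entry in a set $F$: delete the negative arcs into $F$ and test reachability. Polynomially many such tests decide (U2) and activity. Then examine all quadruples.

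(2) An instance has no odd cycle. An even cycle of the instance maps to a closed walk in one component of the frame, with different sides going to different sides. Each negative arc of this walk lies on an even cycle formed from arcs of the walk. Hence the instance satisfies (U2), active rules map to active vertices, and a race would map to a weak race. Theorem~\ref{th:main} applies.

(3) Suppose the condition fails. We add to each program below a fact with a new head for every vertex, so that $\varphi$ is onto. A copy of an odd cycle has no answer set. If (U2) fails, some even cycle has no soft entry, since a vertex of least rank is below all soft vertices. Its copy admits no step and has two answer sets.

It remains to treat a weak race $(a,b,x,y)$ in a frame without odd cycles. Put $\ell=\rho(x)=\rho(y)$, so that $\rho(a),\rho(b)\geq\ell$. Build $\Pi$ from the following disjoint copies, where the distinguished copies of $a,b,x,y$ keep these names.
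\begin{itemize}
\item Take a copy $W$ of a closed walk that enters both $a$ and $b$ by negative arcs.
\item Take copies $C_x$ and $G_x$ of cycles witnessing (i) and (ii) for $x$.
\item Copy a nonempty walk from $G_x$ to $x$. Instead of creating its last rule, add that rule's body literal $\lambda$ to the body of $x$ in $C_x$.
\item Copy a nonempty even walk from $x$ to $a$, starting at $x$ in $C_x$. Give its last rule $a^\circ$ the same head as $a$ in $W$.
\item Repeat the last three items for $y$ and $b$.
\end{itemize}
The walks can be made nonempty by going round an even cycle. The only cycles of $\Pi$ are $W,C_x,G_x,C_y,G_y$.

We claim that no set $R$ of rules of rank greater than $\ell$ is removable from $\Pi$. Otherwise choose $e\in R$ such that $R$ avoids the set $U$ of rules that reach $e$ from outside its component. By Lemma~\ref{le:tie}(2), each total justification for $U$ extends to one for $\Pi-R$. This gives an answer set of $\Pi$ that defeats $e$. So it suffices to find a total justification for $U$ that forces $e$ to be true in $\Pi$.

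The body of $e$ contains \emph{not}, so $e$ is not in $G_x$ or $G_y$. The cycle $G_x$ has two labellings. In one, $\lambda$ fails, so the side of $x$ in $C_x$ is false and the other side is true. In the other, $\lambda$ holds, and $C_x$ has both labellings. Up to symmetry there are three cases.
\begin{itemize}
\item If $e$ is in $C_x$, it is an entry above $x$, and so lies on the other side. Let $\lambda$ fail.
\item If $e$ was created for a connecting walk, the start of that walk can take either label. Choose the one that makes $e$ true.
\item If $e$ is in $W$, on the side of $a$, make $x$ true and $y$ false. Then $a^\circ$ is true and $b^\circ$ is false. Going round $W$ from $\head(a)$ shows that the whole side of $a$ is true.
\end{itemize}
This proves the claim.

Now delete $\{x,a\}$. The remaining program has an answer set. In each of its answer sets $\head(x)$ fails, and going round $C_x$ shows that $x$ is defeated. Also $a^\circ$ is false, so $\head(a)$ fails. Going round $W$ shows that the side of $b$ is true and that $a$ is defeated. Thus $\{x,a\}$ is removable. Both rules are above a rule of least rank, and both are unblocked by the claim. So this deletion is a step, and the PLP has an answer set without $\head(a)$. Symmetrically, deleting $\{y,b\}$ leads to an answer set in which $a$ is true.
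\end{proof}

Theorem~\ref{th:reduct} has a similar converse among conditions that, like Zhang's, use only the graph and the set of soft rules. Let $G$ be a finite graph with positive and negative arcs, and let $F$ be a set of its vertices. A PLP \emph{fits} $(G,F)$ if its rule graph has a map to $G$ that preserves arcs and their signs and sends soft rules into $F$. Entries and sides of an even closed walk are defined by position, as for cycles.

\begin{proposition}
Every finite ground normal PLP that fits $(G,F)$ has a unique reduct iff
\begin{enumerate}
\item no vertex of $F$ that reaches an odd cycle has a negative predecessor that is reached by a defeat cycle, and
\item no even closed walk has entries from $F$ on both sides.
\end{enumerate}
\end{proposition}

\begin{proof}
The two conditions imply (R1) and (R2) for every PLP that fits, so Theorem~\ref{th:reduct} gives sufficiency. For necessity we construct programs with just two soft rules, which are incomparable and lie above a new fact.

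If condition 2 fails, copy the closed walk and make the two entries soft. Either can be deleted, after which the other is true in the only answer set. So there are two reducts.

Suppose condition 1 fails at a negative arc $u\to s$. Copy the defeat cycle traversed twice, and a walk from it to $u$. The copy of $u$ can take either label. Add soft copies $s_1,s_2$ of $s$, with new heads and body $\nt\head(u)$. For each $s_i$, copy an odd cycle and a nonempty walk from $s_i$ to a rule $c$ of it, omitting the walk's last rule. Let $\lambda$ be the body of the omitted rule. If $\lambda$ holds exactly when $\head(s_i)$ does, add $\lambda$ to the body of $c$. Otherwise add the rule $\head(c)\leftarrow\lambda$.

In both cases the odd cycle has no labelling if $\head(s_i)$ holds, and exactly one otherwise. So while at least one $s_i$ is present, there is a single answer set, and it makes $u$ true. Deleting both creates an answer set with $u$ false. Thus $\Pi-\{s_1\}$ and $\Pi-\{s_2\}$ are reducts.
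\end{proof}

For an individual program, an exact criterion must be much harder to test. Other prioritized formalisms are known to reach the third level of the polynomial hierarchy \cite{rintanen}, and the same happens here.

\begin{theorem}\label{th:complexity}
Deciding whether a finite ground PLP has exactly one reduct is $\Pi^p_3$-complete, and so is deciding whether it has exactly one answer set. Both problems remain hard for normal programs with three ranks in which no two soft rules are mutually defeasible.
\end{theorem}

\begin{proof}
Removability can be decided with an NP oracle, so the existence of a removable set above a given rule is in $\Sigma^p_2$. A chain has at most $|\Pi|$ steps. Hence two chains with different reducts, or with different answer sets, can be guessed and then verified with a $\Sigma^p_2$ oracle. Existence of an answer set is in NP. This proves membership.

For hardness, take a formula $\Phi=\forall X\exists Y\forall Z\,\psi$ with $X\neq\emptyset$. Let $\Pi$ consist of the following rules, for $v\in X\cup Y$ and $z\in Z$:
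\begin{quote}
rank 2:\quad $r_q: q\leftarrow\nt p_2$,\quad $v\leftarrow\nt w$,\quad $\bar v\leftarrow\nt w$;\\
rank 1:\quad $r_p: p\leftarrow w,\nt q$,\quad $r_e: e\leftarrow\nt w$;\\
rank 0:\quad $w\leftarrow\nt t$,\quad $t\leftarrow\nt w$,\quad $p_1\leftarrow\nt p$,\quad $p_2\leftarrow\nt p_1$,\\
\phantom{rank 0:}\quad $z\leftarrow t,\nt\bar z$,\quad $\bar z\leftarrow t,\nt z$,\quad $f\leftarrow t,\nt\mathit{bad},\nt f$,
\end{quote}
together with rules of rank 0 defining $\mathit{bad}$, described below. Read the deletion of the rule for $v$ as setting $v$ true, and that of the rule for $\bar v$ as setting $v$ false. Call a set $R$ of soft rules \emph{legal} if $R-\{r_p\}$
\begin{enumerate}
\item[($\alpha$)] contains $r_e$, or
\item[($\beta$)] is a partial assignment to $X$, or
\item[($\gamma$)] consists of $r_q$ and a total assignment to $X\cup Y$ that satisfies $\forall Z\,\psi$.
\end{enumerate}
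When $t$ holds in $\Pi-R$, each of the atoms $e,q,v,\bar v$ holds iff its rule is not in $R$, and an assignment to $Z$ is guessed. An acyclic program of polynomial size can therefore derive $\mathit{bad}$ exactly when ($\alpha$), ($\beta$) and ($\gamma$) all fail, with $\psi$ evaluated at the guessed assignment in place of $\forall Z\,\psi$. Then $\Pi-R$ has an answer set containing $t$ iff $R$ is not legal.

The empty set is legal. So $\Pi$ has exactly two answer sets, both containing $w$. One defeats all soft rules except $r_p$, and the other defeats all except $r_q$. Call $R$ \emph{good} if it is legal and does not contain both $r_p$ and $r_q$. By Proposition~\ref{pr:basic}, a set of soft rules removable from $\Pi$ is good. Inspection of the answer sets containing $w$ shows that every nonempty good set is removable. Likewise, after a good set $R_0$ has been deleted, a further nonempty set $R$ of soft rules is removable iff $R_0\cup R$ is good.

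By (b) of Definition~\ref{def:reduct}, each chain first deletes a set that is maximal among the good sets of rank 2 rules, and every such set can occur. These are the sets of type ($\gamma$), and the total assignments to $X$ that falsify $\exists Y\forall Z\,\psi$. The chain ends when the deleted set is maximal among all good sets. It then consists of all soft rules except $r_p$, or all except $r_q$. After a set of type ($\gamma$), only the first ending is possible. After a falsifying assignment, either ending is reached in one step. The two endings have one answer set each, and these differ. So the reduct is unique iff the answer set is unique iff $\Phi$ is true.

Finally, the only atoms under \emph{not} in soft rules are $w$, $p_2$ and $q$, and their rules have no positive body. Thus the only walk between soft rules whose last arc is its only negative arc is $r_q\to r_p$. No two soft rules are mutually defeasible.
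\end{proof}

\section{Conclusion}

We have replaced the Unique Answer Set Theorem of \cite{z}, for finite ground programs, by two results. The first corrects its condition for a unique reduct. The second derives uniqueness of the answer set from the rule graph and the preference order alone, and it allows conflicts between soft rules. With the empty order, the second result reduces to the classical criterion that there be no even cycle \cite{yy,lz}, stated for the rule graph.

The converses in Section 6 concern all programs that map to a given graph. A particular program may violate our conditions and still have a unique answer set. By Theorem~\ref{th:complexity}, this is unavoidable for any sufficient condition testable in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.

Two questions remain. For frames that are not ranked, we have proved sufficiency only, and an exact characterization is open. Our proofs also rely on finiteness, so they do not cover the infinite groundings that function symbols produce. There, infinite walks would have to be controlled as well as cycles.

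\end{document}
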